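# On the Number of Variables to Freeze in Iterative Proportional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Luo speed up iterative proportional scaling by withholding one variable from the scaling and locating it by bisection. We ask how many variables must be withheld, or *frozen*, before the scaling of the others becomes fast. Let $T_k$ be the relaxation time at the solution when the best $k$ of the $n$ variables are frozen. Fix a self-assembly system whose species contain at most $\Delta$ monomers, and draw the totals uniformly from a cube in $(0,1]^n$. We prove that $T_k\le b^{n/(k+1)}$ with probability at least $1-2^{-n}$, where $b$ depends only on $\Delta$ and the side of the cube. Neither the equilibrium constants nor the number of species enters the bound. An example with $\Delta=3$ shows that the exponent has the right order. For worst-case totals, a uniform bound requires freezing exactly $n-\lceil n/\Delta\rceil$ variables. For nonnegative real exponents and random totals, we bound a moment of $T_k$ by the range of the solution, with the best constant.

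## 1. Introduction

Let $A=(a_{sj})$ be a nonnegative $n\times m$ matrix of rank $n$, and let $\pi_j,c_s>0$. These data define the *posynomial system*

$$\sum_{j=1}^m a_{sj}p_j=c_s,\quad s=1,\dots,n,\qquad p_j=\pi_j\prod_{s=1}^n x_s^{a_{sj}}. \tag{1.1}$$

We call $c$ the vector of *totals*. It is *feasible* if $Ay=c$ for some $y>0$, and then (1.1) has exactly one positive solution $x^*$ (see [1, 3]). We call (1.1) an *assembly system* if the $a_{sj}$ are integers and every unit vector is a column of $A$. In that case all positive totals are feasible.

Let $\Delta$ be an upper bound for the column sums of $A$, and let $\hat c_s$ be the current value of the left side of (1.1). By *iterative proportional scaling* we mean the simultaneous update

$$x_s\leftarrow x_s\,(c_s/\hat c_s)^{1/\Delta}. \tag{1.2}$$

When all column sums equal $\Delta$, this is the algorithm of Darroch and Ratcliff [2]. Otherwise it is the version without a slack row (see [4]).

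Huang and Luo [1, Sect. 3] treat ill-conditioned systems by holding one variable fixed during the scaling and adjusting it in an outer bisection. In their example this reduces the number of iterations about sixfold. It is natural to ask whether slow convergence can always be blamed on a few variables, and how the rate improves as more of them are removed.

For a proper subset $K$ of $\{1,\dots,n\}$, *freeze* the variables in $K$ at their solution values and apply (1.2) to the others. Write the spectral radius of the linearization at $x^*$ as $1-1/T(K)$. The *relaxation time* $T(K)$ governs the asymptotic number of iterations per digit. Put

$$T_k=\min_{|K|\le k}T(K),\qquad 0\le k<n.$$

Our main result determines the order of $\log T_k$ for the worst assembly system with randomly perturbed totals.

**Theorem 1.1.** *(a) Fix $A$ and $\pi$ defining an assembly system with column sums at most $\Delta$. Let $c$ be a random vector in $(0,1]^n$ with joint density at most $\phi^n$. Then, with probability at least $1-2^{-n}$,*

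$$T_k\le\bigl(312\,\phi\,\Delta^{9/4}\bigr)^{2n/(k+1)}\qquad\text{for all }0\le k<n.$$

*(b) For all $0\le k<n$ there are an assembly system with $\Delta=3$ and a cube of side $1/20$ in $(0,1]^n$ such that $T_k\ge 2^{\lfloor n/(2k+2)\rfloor}$ for every $c$ in the cube.*

Part (a) applies to uniform totals in the cube of part (b), with $\phi=20$. So the exponent $n/(k+1)$ is correct up to a constant factor. For fixed $\Delta$ and $\phi$, freezing $n/\log n$ variables gives a polynomial relaxation time. Freezing any fixed positive fraction gives a relaxation time bounded independently of $n$, $m$ and $\pi$.

Without the perturbation, the last statement is false.

**Theorem 1.2.** *Let $\Delta\ge2$ be an integer, and consider all assembly systems in $n$ variables with column sums at most $\Delta$ and arbitrary positive totals. If $k\ge n-\lceil n/\Delta\rceil$, then $T_k\le\Delta^2$ for all of them. For smaller $k$, the supremum of $T_k$ is infinite.*

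The example in Theorem 1.1(b) has extreme coefficients. When the solution stays in a moderate range, the bound becomes linear in $n/(k+1)$, and the exponents need not be integers.

**Theorem 1.3.** *Fix $\pi$ and a nonnegative real matrix $A$ of rank $n$ with column sums at most $\Delta$. Let $\log c$ be uniform in a cube of side $\sigma$ on which $c$ is feasible. Suppose that on this cube each $\log x_s^*$ stays in an interval of length $R$. Then*

$$\mathbb E\,T_k^{\,k+1}\le\binom n{k+1}\Bigl(\frac{\Delta R}{\sigma}\Bigr)^{k+1},\qquad\text{and so}\qquad \mathbb E\,T_k\le\frac{e\,n}{k+1}\cdot\frac{\Delta R}{\sigma}.$$

*For no $n$, $k$ and $\sigma$ can the binomial coefficient be replaced by a smaller number.*

These theorems concern the inner iteration. The set $K$ depends on the data and is selected from the Jacobian at the solution. We do not bound the cost of the outer search over the frozen variables.

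Sect. 2 expresses $T(K)$ through a positive definite matrix $G$. Sect. 3 bounds the determinant and the principal minors of $G$ on average over the totals. Sect. 4 gives an algorithm that selects $K$ and derives the upper bounds. Sect. 5 shows that, for assembly systems, $T(K)$ also controls convergence far from the solution. Sect. 6 contains the lower bounds and a comparison with earlier work.

## 2. Geometric Perspective and Relaxation Times

In an assembly system the variables correspond to monomer types. The column $a_j$ of $A$ is the composition of the $j$-th species, $p_j$ is its concentration, and $\pi_j$ is its equilibrium constant. The equilibrium $p^*$ minimizes the free energy

$$\sum_j\bigl(p_j\log(p_j/\pi_j)-p_j\bigr)\quad\text{on}\quad\{p\ge0: Ap=c\} \tag{2.1}$$

(see [1, Sect. 5]).

For any system (1.1), put $u=\log x$, so that $p_j(u)=\pi_je^{a_j\cdot u}$. The strictly convex function $\sum_jp_j(u)$ has gradient $\hat c(u)=Ap(u)$ and Hessian

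$$H=\sum_jp_j\,a_ja_j^T .$$

Hence $u\mapsto\hat c(u)$ is a diffeomorphism from $\mathbb R^n$ onto the set of feasible totals.

Evaluate $H$ at the solution, and let $C=\operatorname{diag}(c)$. The Cauchy–Schwarz inequality gives $(a_j\cdot v)^2\le\Delta\sum_sa_{sj}v_s^2$, and therefore

$$H\preceq\Delta C. \tag{2.2}$$

We write $M_S$ for the principal submatrix of $M$ indexed by $S$. If $S$ is the complement of $K$, the linearization of (1.2) in the coordinates $u_S$ is $I-(\Delta C_S)^{-1}H_S$. It follows that

$$T(K)=\max\Bigl\{\frac{\Delta\,v^TCv}{v^THv}\;:\;v\ne0,\ v_s=0\text{ for }s\in K\Bigr\}\ \ge 1. \tag{2.3}$$

Define

$$G=\Delta\,C^{1/2}H^{-1}C^{1/2},$$

with eigenvalues $\tau_1\ge\dots\ge\tau_n\ge1$. These are the relaxation times of the modes of the unfrozen iteration. By (2.3), $1/T(K)$ is the least eigenvalue of $(G^{-1})_S$.

We keep the same $\Delta$ after freezing. Replacing it by the largest column sum of the remaining rows can only lower $T(K)$. For integer exponents it does so by a factor of at most $\Delta$.

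By (2.3), freezing one more variable at its correct value never increases the relaxation time. By continuity, the relaxation times met during a convergent outer search tend to $T(K)$. Distant trial values can be much worse. For instance, take $p=(x_1,x_2,x_3,x_1x_2x_3)$ and $c_1=c_2$. As the trial value of $x_3$ grows, the inner solution has $x_1=x_2\to0$, and the vector $(1,-1)$ shows that the inner relaxation time is unbounded.

## 3. A Volume Property

The main estimate says that $\det G$ is at most exponential in $n$ for most totals, whatever the equilibrium constants and the number of species.

**Proposition 3.1.** *For every assembly system with column sums at most $\Delta$,*

$$\int_{(0,1]^n}(\det G)^{1/2}\,dc\le\bigl(110\,\Delta^{9/4}\bigr)^n .$$

We prove this in Appendix A. Since every $\tau_i\ge1$, it implies that for fixed $\Delta$ and most totals only $O(n/\log t)$ modes have relaxation time above $t\geq 2$.

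The second estimate comes from the curve studied in [1, Proposition 3.1], on which all equations but the $s$-th hold. Along this curve $\hat c_s$ increases with $x_s$, and $G_{ss}=\Delta\,d\log x_s/d\log \hat c_s$. So the integral of $G_{ss}$ with respect to $\log c_s$ is $\Delta$ times the change in $\log x_s$. The same reasoning applies to all principal minors.

**Proposition 3.2.** *Under the hypotheses of Theorem 1.3, $\mathbb E\det G_J\le(\Delta R/\sigma)^{|J|}$ for every index set $J$.*

*Proof.* Fix the totals outside $J$, and consider the map $\log c_J\mapsto u^*_J$. Let $c\ne c'$ agree outside $J$, with solutions $u$ and $u'$. Strict convexity gives

$$0<(c-c')\cdot(u-u')=(c_J-c_J')\cdot(u_J-u'_J),$$

so the map is injective. Its Jacobian matrix is $(H^{-1})_JC_J$, with determinant $\Delta^{-|J|}\det G_J$. Its image has volume at most $R^{|J|}$. Change variables, divide by $\sigma^{|J|}$, and average over the other totals. □

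## 4. The Selection Algorithm

A slow mode may involve all the variables. So a bound on the number of slow modes does not yet say which variables to freeze. The following randomized procedure takes $G$ and a target $t>0$.

1. Set $K=\emptyset$ and $M=G^{-1}$.
2. For $s=1,\dots,n$ in turn, compute $r=(M^{-1})_{ss}/t$. With probability $\min(1,r)$, add $s$ to $K$ and delete the row and column of $M$ labelled $s$. Otherwise subtract $1/t$ from $M_{ss}$.
3. Return $K$.

We give the empty matrix determinant $1$, and put $T(K)=0$ if $K$ contains all the variables. Let $e_l(\tau)$ be the $l$-th elementary symmetric function of $\tau_1,\dots,\tau_n$, so that $e_l(\tau)=\sum_{|J|=l}\det G_J$.

**Proposition 4.1.** *The output always satisfies $T(K)<t$, and*

$$\Pr(|K|>k)\le e_{k+1}(\tau)/t^{k+1}\qquad(0\le k<n).$$

*Consequently*

$$\tau_{k+1}\le T_k\le e_{k+1}(\tau)^{1/(k+1)}. \tag{4.1}$$

*Proof.* Consider the weight $w=t^{-|K|}\det M$. By Cramer's rule, a deletion multiplies $w$ by $r$ and a subtraction multiplies it by $1-r$.

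A subtraction occurs only when $r<1$. It keeps the determinant positive and leaves the principal submatrix without $s$ unchanged. Hence $M$ stays positive definite. At the end $M=(G^{-1})_S-I/t$, where $S$ is the complement of $K$. Thus $T(K)<t$.

Let $|J|=k+1$. The event that the first $k+1$ deleted indices form $J$ prescribes every decision up to step $\max J$. Suppose that this event has positive probability. Each decision has probability at most the factor by which it multiplies $w$. After step $\max J$ we have $0\prec M\preceq(G^{-1})_{J^c}$. So the probability of the event is at most

$$t^{-(k+1)}\frac{\det M}{\det G^{-1}}\le t^{-(k+1)}\frac{\det (G^{-1})_{J^c}}{\det G^{-1}}=t^{-(k+1)}\det G_J,$$

by Jacobi's identity for complementary minors. Summing over $J$ gives the stated probability bound.

Now take $t=T_k$. No set of at most $k$ indices has $T(K)<t$, so $|K|>k$ with probability one. This gives the upper bound in (4.1). The lower bound is Cauchy's interlacing theorem. □

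*Proof of Theorem 1.1(a).* By Proposition 3.1 and Markov's inequality,

$$(\det G)^{1/2}\le(220\,\phi\,\Delta^{9/4})^n$$

with probability at least $1-2^{-n}$. Since all $\tau_i\ge1$, inequality (4.1) gives $T_k^{k+1}\le 2^n\det G$ for every $k$. Finally, $220\sqrt2<312$. □

*Proof of the bounds in Theorem 1.3.* By (4.1), $T_k^{k+1}\le\sum_{|J|=k+1}\det G_J$. Proposition 3.2 gives the first bound. The second follows from Jensen's inequality and $\binom nl\le(en/l)^l$. □

*Proof of the bound in Theorem 1.2.* We use the partition argument of Lovász [17]. Divide the indices into $\Delta$ classes, possibly empty, so as to minimize the sum of $H_{sl}$ over pairs $s\ne l$ in a common class.

Integrality gives $H_{ss}\ge c_s$, and the bound on column sums gives $\sum_lH_{sl}\le\Delta c_s$. Moving $s$ to another class cannot decrease the minimized sum. So the class $S$ containing $s$ satisfies

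$$\sum_{l\in S\setminus\{s\}}H_{sl}\le\frac1\Delta\sum_{l\ne s}H_{sl}\le\frac{\Delta-1}{\Delta}\,c_s .$$

By Gershgorin's theorem, the eigenvalues of $C_S^{-1}H_S$ are at least $1/\Delta$. Some class has at least $\lceil n/\Delta\rceil$ elements, and its complement $K$ has $T(K)\le\Delta^2$. □

## 5. Convergence from a Distant Starting Point

Consider an assembly system with $c\in(0,1]^n$. Rescale the variables so that each monomer occurs with coefficient $1$. This changes neither $p^*$ nor $G$. Put

$$\Pi=\max_s\sum_ja_{sj}\pi_j .$$

For $x\in(0,1]^n$ we have

$$1\le\hat c_s/x_s\le\Pi. \tag{5.1}$$

Since $x_s^*\le c_s\le1$, the solution lies in the box $\mathcal X=\prod_s[c_s/\Pi,\,c_s]$. In particular, for such systems one may take $R=\sigma+\log\Pi$ in Theorem 1.3.

Let $D(p^*,p)=\sum_j\bigl(p_j^*\log(p_j^*/p_j)-p_j^*+p_j\bigr)$ be the Kullback–Leibler divergence.

**Proposition 5.1.** *In this setting, freeze a proper subset $K$ of the variables at their solution values, and start the others at $x_s=c_s$. Then every step of (1.2) multiplies $D(p^*,p)$ by at most*

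$$1-\frac1{4\,T(K)\,(2+\Delta\log\Pi)} .$$

*Proof.* The updated value of $x_s$ is a weighted geometric mean of $x_s$ and $c_sx_s/\hat c_s$. By (5.1), the iterates stay in $\mathcal X$. Hence $v=u-u^*$ satisfies $|v_s|\le\log\Pi$, and it vanishes on $K$.

Put $g(u)=D(p^*,p(u))$ and $N=T(K)(2+\Delta\log\Pi)$. The function $g$ is convex, with gradient $\hat c-c$. The inequality $e^z-1-z\ge z^2/(2+|z|)$ and (2.3) give

$$g(u)=\sum_jp_j^*\bigl(e^{a_j\cdot v}-1-a_j\cdot v\bigr)\ge\frac{v^THv}{2+\Delta\log\Pi}\ge\frac{\Delta\,v^TCv}{N}. \tag{5.2}$$

For any $d$ vanishing on $K$, convexity of the exponential gives $e^{a_j\cdot d}\le1+\sum_s(a_{sj}/\Delta)(e^{\Delta d_s}-1)$. Therefore

$$g(u+d)-g(u)\le\frac1\Delta\sum_{s\notin K}\bigl(\hat c_s(e^{\Delta d_s}-1)-c_s\Delta d_s\bigr).$$

The step (1.2) minimizes the right side. Compare it with the choice $e^{\Delta d_s}=1-y_s$, where $y_s=\Delta v_s/(2N)$. Here $|y_s|\le\frac12$, so $-\log(1-y_s)\le y_s+y_s^2$. The change in $g$ under (1.2) is thus at most

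$$-\frac{(\hat c-c)\cdot v}{2N}+\frac{\Delta\,v^TCv}{4N^2}\le-\frac{g(u)}{2N}+\frac{g(u)}{4N},$$

by convexity of $g$ and (5.2). □

## 6. Examples and Comparison

### 6.1. A System That Is Slow on a Whole Cube of Totals

*Proof of Theorem 1.1(b).* Let $q=\lfloor n/(2k+2)\rfloor$. Since $T_k\ge1$, we may assume $q\ge1$. It suffices to construct a block of $2q$ variables with $T(\emptyset)\ge2^q$ on a cube of side $1/20$. We then take $k+1$ disjoint copies, and let any remaining variables be isolated monomers with totals in $[0.95,1]$. Every set of at most $k$ variables misses one copy, so (2.3) gives $T_k\ge2^q$.

*The block.* The monomer types are $X_i,Y_i$ for $1\le i\le q$. Put $h_i=2$ for odd $i<q$, put $h_i=1$ for even $i<q$, and put $h_q=0$. There are five species at level $i$:

- the monomers $X_i$ and $Y_i$, with energy $1$;
- the dimer $X_iY_i$, with energy $0$;
- the species $X_iX_{i+1}^{h_i}$ and $Y_iX_{i+1}^{h_i}$, with energy $8^{-i}$.

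At level $q$ the last two repeat the monomer columns. A species of energy $\mathcal E_j$ has $\pi_j=e^{-\beta\mathcal E_j}$, where $\beta$ will be large. The total of $X_i$ lies in $[0.95,1]$ and that of $Y_i$ in $[0.65,0.7]$. Their difference $b_i$ lies in $[0.25,0.35]$.

For $p\ge0$ with $Ap=c$, let $p_i^+$ and $p_i^-$ be the concentrations of the last two species at level $i$. Put $w_i=p_i^++p_i^-$, with $w_0=0$, and $\zeta_i=\min(p_i^+,p_i^-)$. Let $y_i$ be the sum of the concentrations of the first two species. Subtracting the equation for $Y_i$ from that for $X_i$ gives

$$\bigl|\,p_i^+-p_i^--(b_i-h_{i-1}w_{i-1})\,\bigr|\le y_i. \tag{6.1}$$

*A reference point.* Define $\bar w_0=0$ and $\bar w_i=|b_i-h_{i-1}\bar w_{i-1}|$. By induction, $\bar w_i\le0.35$ for odd $i$ and $\bar w_i\le0.45$ for even $i$.

Let $\bar p_i^\pm$ be the positive and negative parts of $b_i-h_{i-1}\bar w_{i-1}$. Give the first two species concentration zero, and give the dimer the total of $Y_i$ minus $\bar p_i^-$. This defines $\bar p\ge0$ with $A\bar p=c$.

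*The equilibrium.* Now let $p$ be the equilibrium, and put $\delta_i=w_i-\bar w_i$. Since $w_i=|p_i^+-p_i^-|+2\zeta_i$, inequality (6.1) gives

$$|\delta_i-2\zeta_i|\le2|\delta_{i-1}|+y_i .$$

Let $U$, $Z$ and $V$ be the sums of $|\delta_i|$, $\zeta_i$ and $y_i$, respectively, with weights $8^{-i}$. Then

$$\sum_i8^{-i}|\delta_i-2\zeta_i|\le U/4+V.$$

Hence $U\le\frac43(2Z+V)$, and so $\sum_i8^{-i}\delta_i\ge\frac43(Z-V)$. It follows that

$$\mathcal E\cdot(p-\bar p)=\sum_iy_i+\sum_i8^{-i}\delta_i\ge Z+V .$$

All concentrations lie in $[0,1]$, where $-1\le z\log z-z\le0$. Comparing the free energies (2.1) of $p$ and $\bar p$ gives $\mathcal E\cdot(p-\bar p)\le5q/\beta$. Thus all $\zeta_i$, $y_i$ and $\delta_i$ tend to zero as $\beta\to\infty$, uniformly on the cube.

*A slow direction.* Let $v$ have the entry $\nu_i$ at $X_i$ and $-\nu_i$ at $Y_i$, where $\nu_q=1$. For $i<q$, put $\nu_i=-h_i\nu_{i+1}$ if $p_i^+\ge p_i^-$, and $\nu_i=h_i\nu_{i+1}$ otherwise.

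Then $a_j\cdot v=0$ for every dimer $X_iY_i$. The same holds for the more abundant of the last two species at each level $i<q$. Hence $v^THv=w_q+o(1)\le1$ for large $\beta$, uniformly on the cube. On the other hand,

$$v^TCv\ge\nu_1^2=4^{\lfloor q/2\rfloor}\ge2^{q-1}.$$

By (2.3) with $\Delta=3$, we obtain $T(\emptyset)\ge2^q$. □

### 6.2. Exactly Balanced Totals

*End of the proof of Theorem 1.2.* Divide the monomer types into $\lceil n/\Delta\rceil$ groups of size at most $\Delta$, and let all totals be $1$. Give the monomers coefficient $1$. For each group, add one species containing each member once, with coefficient $\beta$.

In a group of size $r$, all variables equal the positive root of $x+\beta x^r=1$. This root tends to zero as $\beta\to\infty$. If $k<n-\lceil n/\Delta\rceil$, two unfrozen variables lie in one group. Taking $v$ to be the difference of their unit vectors in (2.3) gives $T(K)\ge\Delta/x$. Hence $T_k\to\infty$. □

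### 6.3. Unusually Small Exponents

The constant in Theorem 1.3 is approached by one of the two kinds of ill-conditioned system singled out in [1].

*End of the proof of Theorem 1.3.* Fix $n,k,\sigma$, let $L\to\infty$, and put $\eta=L^{-2}$. Consider the uncoupled equations

$$x_s+x_s^\eta=c_s,\qquad s=1,\dots,n.$$

They have the form (1.1), with terms $x_s$ and $\eta^{-1}x_s^\eta$, and with $\Delta=1$.

Put $\ell(u)=\log(e^u+e^{\eta u})$. Let the $\log c_s$ be independent and uniform on $[\ell(-L),\ell(-L)+\sigma]$. Since $u\le\ell(u)$, we may take $R=L+\sigma+1$. The matrix $G$ is diagonal with entries $1/\ell'(u_s^*)$, and $T_k$ is its $(k+1)$-th largest entry.

On $[-L,-\sqrt L]$ we have $\eta\le\ell'(u)\le\eta+e^{(1-\eta)u}=(1+o(1))\eta$. So each $u_s^*$ falls in this interval with probability $(1+o(1))\eta L/\sigma$, which tends to zero. If $k+1$ of them do, then $T_k\ge(1-o(1))/\eta$. Therefore

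$$\mathbb E\,T_k^{k+1}\ge(1-o(1))\binom n{k+1}(L/\sigma)^{k+1},$$

and $L/R\to1$. □

### 6.4. Comparison

The linearization of generalized iterative scaling, and its slowness for strongly correlated rows, are described in [5]. Linear convergence of related coordinate methods, with constants that depend on the instance, goes back to [6]. Scaling inside an outer one-parameter search also appears in [7]. Interior-point methods solve these systems with bounds in terms of geometric condition measures [8]. These works do not relate the rate of scaling to the number of frozen variables. We know of no earlier result that does, beyond the experiment in [1].

Proposition 4.1 belongs to the theory of restricted invertibility, begun by Bourgain and Tzafriri [9] and developed in [10, 11]. Volume sampling [12] gives the related bound $T_k\le(k+1)e_{k+1}(\tau)/e_k(\tau)$. That bound equals $n-k$ when $G=I$, so it cannot give a rate independent of $n$. Our algorithm resembles online row sampling [13]. We have not seen the upper bound (4.1) stated elsewhere, and its exact form is what gives the sharp constant in Theorem 1.3.

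Several other ideas are borrowed. Perturbing a worst-case instance is the approach of smoothed analysis [14]. Counting small eigenvalues by the integrality of a determinant is due to Lück [15]. Here the weights $p_j$ are arbitrary real numbers, and Proposition 3.1 supplies the missing determinant bound. Proposition 3.2 is analogous to Minami's estimate for random Schrödinger operators [16]. The repeated folding in Sect. 6.1 is in the spirit of the Klee–Minty cube [18]. The exponential clocks in Appendix A are a form of Gumbel perturbation [19].

## Appendix A.

We prove Proposition 3.1 by constructing a random injective map of $\mathbb R^n$ into a fixed simplex. Its expected Jacobian is bounded below by a multiple of $(\det H)^{1/2}$.

Let $\Theta(z)=\log(1+e^{z/4})$. Direct differentiation gives

$$0<\Theta'(z)<\tfrac14,\qquad\Theta''(z)\ge\tfrac1{64}e^{-|z|/4}. \tag{A.1}$$

Given $\xi\in\mathbb R_{>0}^m$ and $u\in\mathbb R^n$, assign to species $j$ the *time* $t_j=\xi_j/p_j(u)$. Scan the columns of $A$ in order of increasing time, breaking ties by index. Accept a column if it is not in the span of those already accepted. The accepted columns form a basis $B(u,\xi)$. Put

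$$P(u,\xi)=\prod_{j\in B(u,\xi)}\Theta''(-\log t_j).$$

**Proposition A.1.** *For every $\xi$, we have $\int_{\mathbb R^n}P(u,\xi)\,du\le(e\Delta/4)^n$.*

*Proof.* For each basis $B$ of columns of $A$, define

$$W_B(u)=\sum_{j\in B}\Theta\bigl(a_j\cdot u+\log(\pi_j/\xi_j)\bigr)=\sum_{j\in B}\Theta(-\log t_j).$$

Each $W_B$ has a positive definite Hessian. So $W=\max_BW_B$ is strictly convex.

The function $\Theta$ is increasing, and the greedy algorithm finds a basis of maximum weight. Hence the maximum at $u$ is attained by $B(u,\xi)$. The vector $\Psi(u)=(\nabla W_{B(u,\xi)})(u)$ is therefore a subgradient of $W$ at $u$. A strictly convex function has disjoint subdifferentials at distinct points, so $\Psi$ is injective.

On the Borel set where $B(u,\xi)=B$, the map $\Psi$ agrees with the smooth injective map $\nabla W_B$. Its Jacobian there is

$$\det(a_j:j\in B)^2\,P(u,\xi)\ge P(u,\xi),$$

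because the determinant is a nonzero integer. By (A.1), the image of $\Psi$ lies in the simplex $\{y\ge0:\sum_sy_s\le\Delta n/4\}$. This simplex has volume $(\Delta n/4)^n/n!\le(e\Delta/4)^n$. Change variables on each of the finitely many sets, and add. □

Put $\Omega=\{u:\hat c(u)\in(0,1]^n\}$ and $\rho(u)=\det(H(u)/\Delta)$.

**Proposition A.2.** *Let the $\xi_j$ be independent exponential variables of mean $1$. For every $u\in\Omega$,*

$$\mathbb E\,P(u,\xi)\ge64^{-n}(2e^3\Delta)^{-n/4}\rho(u)^{1/2}.$$

*Proof.* The times $t_j$ are independent exponential variables with rates $p_j$. Let $\theta_1<\dots<\theta_n$ be the times of the accepted columns, and put $\theta_0=0$. Let $F_i$ be the span of the first $i$ accepted columns, and put

$$\mu_i=\sum_{j:\,a_j\notin F_i}p_j,\qquad 0\le i<n .$$

Every nonzero column has sum at least $1$. Hence $n\ge\sum_s\hat c_s\ge\mu_0\ge\dots\ge\mu_{n-1}>0$.

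No column outside $F_{i-1}$ has been scanned by time $\theta_{i-1}$, and the first such column to be scanned is accepted. By lack of memory, the numbers $\mu_{i-1}(\theta_i-\theta_{i-1})$ are independent exponential variables of mean $1$. Their partial sums $\Gamma_1,\dots,\Gamma_n$ are the first $n$ points of a Poisson process of unit rate. The monotonicity of the $\mu_i$ gives $\Gamma_i/n\le\theta_i\le\Gamma_i/\mu_{i-1}$. Therefore

$$|\log\theta_i|\le|\log(\Gamma_i/n)|+\log(n/\mu_{i-1}). \tag{A.2}$$

For the first term, treat the points below and above $n$ separately:

$$\mathbb E\sum_{i=1}^n|\log(\Gamma_i/n)|\le\int_0^n\log(n/z)\,dz+\sum_{i=1}^n\frac{\mathbb E\,\Gamma_i}{n}\le2n. \tag{A.3}$$

For the second term, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H/\Delta$. By (2.2), they are at most $1$. For $1\le d\le n$, let $Q$ be the orthogonal projection onto the $d$-dimensional space $F_{n-d}^\perp$. The columns have Euclidean length at most $\Delta$, so Ky Fan's minimum principle gives

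$$\Delta^2\mu_{n-d}\ge\sum_jp_j|Qa_j|^2=\operatorname{tr}(QH)\ge\Delta(\lambda_1+\dots+\lambda_d)\ge\frac{\Delta d}2\,\lambda_{\lceil d/2\rceil}.$$

Each eigenvalue index occurs at most twice as $d$ runs from $1$ to $n$. Since all $\lambda_i\le1$, we get $\prod_{i<n}\mu_i\ge n!\,(2\Delta)^{-n}\rho^2$. Hence

$$\sum_{i=1}^n\log(n/\mu_{i-1})\le n\log(2e\Delta)-2\log\rho. \tag{A.4}$$

By (A.1) and Jensen's inequality,

$$\mathbb E\,P\ge64^{-n}\exp\Bigl(-\tfrac14\,\mathbb E\sum_i|\log\theta_i|\Bigr).$$

Substituting (A.2)–(A.4) gives the claim. □

*Proof of Proposition 3.1.* Propositions A.1 and A.2, together with Tonelli's theorem, give

$$\int_\Omega\rho^{1/2}\,du\le\bigl(16e\,(2e^3)^{1/4}\Delta^{5/4}\bigr)^n\le\bigl(110\,\Delta^{5/4}\bigr)^n .$$

The map $u\mapsto c=\hat c(u)$ takes $\Omega$ bijectively onto $(0,1]^n$, with Jacobian $\det H=\Delta^n\rho$. Also $\det G=\rho^{-1}\prod_sc_s\le\rho^{-1}$. Therefore

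$$\int_{(0,1]^n}(\det G)^{1/2}\,dc\le\Delta^n\int_\Omega\rho^{1/2}\,du\le\bigl(110\,\Delta^{9/4}\bigr)^n. \qquad\square$$
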